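# The Price of a Cheap Decision in Online Task Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

An online task scheduler is often judged by its cumulative reward-to-cost ratio. Existing guarantees for this ratio deteriorate with the smallest available cost, so a nearly free decision, such as skipping a task, can make them vacuous. We ask whether cheap decisions really make scheduling harder. The answer depends on whether the number of tasks is known.

Let $M$ be the number of type–decision pairs and $c^*$ the mean cost of an optimal policy. For a known horizon $T$, we achieve the convergence gap $O\big(\sqrt{M\log(e+T/M)/T}\,/c^*\big)$ with no lower bound on costs. This is optimal, including the logarithm. For an unknown horizon and $0<\alpha\le 1/2$, a gap of $\tilde O(n^{-\alpha}(c^*)^{-\beta})$ at all times $n$ is achievable if and only if $\beta\ge 2\alpha(1+\alpha)$. Hence the optimal regret, measured in units of reward, has exponent $1/2$ with the horizon and $(3-\sqrt3)/2\approx0.634$ without it. We also characterize all achievable regret curves up to one logarithmic factor. One algorithm attains all the upper bounds: it charges itself a toll per task whenever its spending falls behind a schedule.

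## 1 Introduction

In online task scheduling, a controller sees the type of each arriving task, picks a decision, and observes a random reward and cost. Xu, Wang, Guo, Liu and Shao [1] study how to maximize the ratio of expected total reward to expected total cost when rewards, costs and the arrival distribution are unknown. Their algorithm, DOL-RM, overestimates rewards, underestimates costs, and feeds these estimates to a Robbins–Monro iteration that sets the price of a unit of cost. It takes the horizon $T$ and the minimum cost $c_{\min}$ as inputs. Its guaranteed gap to the optimal ratio is $\tilde O(T^{-1/4})$, with a constant that diverges as $c_{\min}\to0$.

**Does a cheap decision make the problem harder, or only the algorithm worse?** Consider the toy system in Table 1, which has a single task type.

*Table 1: Mean (reward, cost) in a toy system, with $\varepsilon\ll1$.*

| Instance | Expensive decision | Cheap decision | Optimal ratio | Optimal policy's cost $c^*$ |
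|---|---|---|---|---|
| $I_0$ | $(1/2,\,1)$ | $(0,\,\varepsilon)$ | $1/2$ | $1$ |
| $I_1$ | $(1/2,\,1)$ | $(\varepsilon,\,\varepsilon)$ | $1$ | $\varepsilon$ |

The first challenge is that optimism spends too little. In $I_0$, the useless cheap decision has the larger optimistic ratio for about $\varepsilon^{-2}$ tasks. Each use wastes almost nothing, but the scheduler also earns almost nothing. For $\varepsilon=T^{-1/2}$, the ratio of DOL-RM tends to zero (Section 5).

The second challenge is that spending is hard to undo. With unit noise, the two instances look alike until time $t\approx\varepsilon^{-2}$. To have gap $t^{-\alpha}$ at that time in $I_0$, a scheduler must spend about $\varepsilon t^{1+\alpha}$ on the expensive decision. If the instance is $I_1$, it then needs $t^{1+\alpha}$ cheap tasks to dilute this expense. Restarting does not help, because the ratio weights each period by its spending rather than by its length.

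We show that the first challenge can be removed, and we determine what the second one costs. Our contributions are as follows.

**• Algorithm Design.** We add a toll to double-optimistic learning. The toll cancels the optimism bonuses, and it forces the scheduler to spend at a rate comparable to that of the optimal policy. A spending schedule switches it on and off.

**• Known Horizon.** We replace the dependence on $c_{\min}$ by $1/c^*$ and find the minimax rate up to absolute constants (Theorem 1). A cheap decision that the optimal policy does not use affects the bound no more than any other extra decision.

**• Unknown Horizon.** We prove a polynomial separation from the known-horizon case, with exact exponents (Theorem 2 and Table 2). We then show that one inequality between pairs of times decides which regret curves are achievable (Theorem 3).

*Table 2: Optimal gap after $n$ tasks, for fixed $M$ and up to logarithms.*

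| Requirement | Horizon known | Horizon unknown |
|---|---|---|
| Keep the rate $n^{-1/2}$ | $n^{-1/2}/c^*$ | $n^{-1/2}/(c^*)^{3/2}$ |
| Keep the factor $1/c^*$ | $n^{-1/2}/c^*$ | $n^{-(\sqrt3-1)/2}/c^*$ |

### 1.1 Related Work

**Online Task Scheduling.** We take the model and the double-optimistic estimates from [1]. Neely [2] obtains an $O(n^{-1/2})$ gap at all times when rewards and costs are visible before the decision. His step size and constants use a positive lower bound on the mean cost of every policy. The extensions [3, 4] also assume a known minimum duration.

György et al. [5] study essentially the model of [1], with bounded rewards and durations. They control the linearized regret $\sum_t(\theta^*C_t-R_t)$, where $\theta^*$ is the optimal ratio. This is only the numerator of the gap, and bounding the denominator by $nc_{\min}$ brings back the minimum cost. Cesa-Bianchi et al. [6] use the same ratio of expectations in a different decision model.

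**Cost-Aware Bandits.** In budgeted bandits [7, 8] and in the time-allocation problem of Boursier et al. [9], total spending is fixed in advance. The learner therefore does not control the denominator, which is the source of both challenges above.

Several of our ingredients come from this literature. Assuming a known bound on the ratio instead of a minimum cost appears in [8]. Combining optimistic decisions with a pessimistic price appears in [5, 9]. Our toll is analogous to the constraint tightening in [10], and the fixed-point form of a ratio is due to Dinkelbach [11]. What we add is the use of the toll to control total spending, together with lower bounds showing that this control is optimal.

**Unknown Horizons.** In ordinary bandits the minimax regret is $\Theta(\sqrt{MT})$ [12], and the doubling trick preserves this rate [13]. The horizon is known to matter for regret tails [14]. It also matters in a queueing model where the optimal policy with known parameters already depends on it [15]. In our model one stationary policy is optimal at every horizon, so the obstruction is purely statistical. Theorem 3 is in the spirit of Lattimore's Pareto regret frontier [16], with times in place of arms.

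## 2 System Model

Task types $S_1,S_2,\dots$ are drawn independently from an unknown distribution $p$ on a finite set $\mathcal S$. Type $s$ has a finite nonempty decision set $\mathcal A(s)$, and $M=\sum_s|\mathcal A(s)|\ge2$. A scheduler, possibly randomized, sees $S_t$, chooses $a_t\in\mathcal A(S_t)$, and observes a reward $R_t$ and a positive cost $C_t$.

Each pair $(s,a)$ has its own i.i.d. sequence of reward–cost samples, with unknown means $(r_{s,a},c_{s,a})$. The $j$th use of the pair reveals its $j$th sample. These sequences are independent of each other and of the arrivals.

**Reward-to-Cost Ratio.** A policy $\pi$ assigns a decision to each type. Define
$$r(\pi)=\sum_sp(s)\,r_{s,\pi(s)},\qquad c(\pi)=\sum_sp(s)\,c_{s,\pi(s)},\qquad \theta^*=\max_\pi\frac{r(\pi)}{c(\pi)}.$$
Let $\pi^*$ be an optimal policy of largest cost. Write $c^*=c(\pi^*)$ and $r^*=r(\pi^*)=\theta^*c^*$. The scheduler does not know $c^*$.

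**Notation.** We write $\lesssim$ for an inequality up to an absolute constant, and $\tilde O$ hides powers of $\log n$. Put
$$L_t=\log(e+t/M),\qquad \delta_t=\min\Big\{1,\sqrt{ML_t/t}\Big\}.$$
The sequence $\delta_t$ is nonincreasing and $t\delta_t^2$ is nondecreasing. Hence, for $t\le n$,
$$\delta_t\le\delta_n\sqrt{n/t},\qquad t\delta_t\le n\delta_n,\qquad \sum_{j\le n}\delta_j\le2n\delta_n.\tag{1}$$

## 3 Algorithm Design

The algorithm has a learning module and a decision module. Its only parameter is a nondecreasing *spending schedule* $B:\mathbb N\to[0,\infty]$. We fix $K=256$ and make no attempt to optimize constants.

**Double-Optimistic Learning.** Suppose that $(s,a)$ has been used $N$ times before task $t$, with empirical means $\bar R$ and $\bar C$. Set
$$\hat r_{s,a}=\Big[\bar R+\sqrt{8L_t/N}\Big]_0^1,\qquad \check c_{s,a}=\Big[\bar C-\sqrt{8L_t/N}\Big]_0^1,$$
where the brackets denote clipping to $[0,1]$. If $N=0$, set $\hat r_{s,a}=1$ and $\check c_{s,a}=0$.

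Let $\hat p_t$ be the empirical distribution of the first $t-1$ types, with $\hat p_1$ arbitrary. Define
$$\hat r_t(\pi)=\sum_s\hat p_t(s)\,\hat r_{s,\pi(s)},\qquad \check c_t(\pi)=\sum_s\hat p_t(s)\,\check c_{s,\pi(s)}.$$
The optimistic profit per task at price $\theta$ is
$$H_t(\theta)=6\delta_t+\sum_s\hat p_t(s)\max_{a\in\mathcal A(s)}\big(\hat r_{s,a}-\theta\,\check c_{s,a}\big).$$
This function is piecewise linear and nonincreasing in $\theta$.

**Toll-Based Decision.** Plain optimism raises the price until the optimistic profit vanishes. When spending is behind schedule, we instead require the profit to cover a toll. This lowers the price and so favors costlier decisions. The toll is fictitious and does not enter the objective.

> **Algorithm 1: Toll-DOL with schedule $B$**
>
> Set $Q_1=0$. For $t=1,2,\dots$:
>
> 1. **Toll.** If $Q_t<KB(t)$, call the task *tolled* and set $\lambda_t=K\delta_t$. Otherwise set $\lambda_t=0$.
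> 2. **Price.** Let $\theta_t$ be the largest $\theta\in[0,1]$ with $H_t(\theta)\ge\lambda_t$, or $0$ if there is none.
> 3. **Policy.** For each $s$, let $\pi_t(s)$ maximize $\hat r_{s,a}-\theta_t\check c_{s,a}$.
> 4. **Feedback.** Observe $S_t$, play $a_t=\pi_t(S_t)$, and record $(R_t,C_t)$.
> 5. **Spending.** Set $Q_{t+1}=Q_t+\check c_t(\pi_t)$.

By considering the last tolled task up to time $\tau$, we see that always
$$\sum_{t\le\tau,\ t\text{ tolled}}\check c_t(\pi_t)\le KB(\tau)+1.\tag{2}$$

## 4 Theoretical Results

**Assumption 1.** All means satisfy $r_{s,a}\in[0,1]$ and $c_{s,a}\in(0,1]$. Each centered reward and each centered cost is 1-sub-Gaussian.

**Assumption 2.** The optimal ratio satisfies $\theta^*\le1$.

Given known upper bounds on the means, the noise and the optimal ratio, these normalizations are a choice of units. No lower bound on costs is assumed.

**Gap and Normalized Regret.** The convergence gap of [1] is
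$$\mathrm{Gap}(n)=\theta^*-\frac{\sum_{t\le n}\mathbb E R_t}{\sum_{t\le n}\mathbb E C_t}.$$
Given the past, every scheduler plays a mixture of policies, so $0\le \mathrm{Gap}(n)\le\theta^*$. We define the *normalized regret*
$$\mathcal R^*(n)=n\,c^*\,\mathrm{Gap}(n).$$
It is the reward lost when the optimal policy's budget $nc^*$ is spent at the scheduler's efficiency. It does not depend on the unit of cost, and it is the usual bandit regret when all costs are equal. The regret in [1] is $\mathcal R^*(n)/c^*$.

**Theorem 1 (known horizon).** *Fix $T$. Let $B(t)=0$ for $t<\lceil T/2\rceil$ and $B(t)=\infty$ otherwise. On every instance, Toll-DOL satisfies*
$$\mathrm{Gap}(T)\lesssim\delta_T/c^*.$$
*Conversely, every scheduler has $\mathrm{Gap}(T)\ge\delta_T/(36c^*)$ on some instance with one type and $M$ decisions. For $T\ge M$, the minimax normalized regret is therefore $\Theta\big(\sqrt{MT\log(e+T/M)}\big)$.*

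With one type and equal costs the logarithm can be removed [12]. With unequal costs it cannot.

An *anytime* scheduler is a single scheduler whose guarantee must hold at every $n$.

**Theorem 2 (unknown horizon).** *Fix $\alpha\in(0,1/2]$.*

*(i) With $B(t)=t\,\delta_t^{1-2\alpha}$, Toll-DOL satisfies, on every instance and for every $n$,*
$$\mathrm{Gap}(n)\lesssim\frac1\alpha\cdot\frac{\delta_n^{2\alpha}}{(c^*)^{2\alpha(1+\alpha)}}.$$

*(ii) If $\beta<2\alpha(1+\alpha)$, no anytime scheduler has $\mathrm{Gap}(n)=\tilde O(n^{-\alpha}(c^*)^{-\beta})$ uniformly over instances, even with one type and two decisions.*

*(iii) With a known horizon, such a bound is achievable exactly when $\beta\ge2\alpha$.*

A scheduler may care about some times more than others. Call a function $\gamma:\mathbb N\to(0,1]$ *admissible* if
$$\gamma(n)\ \ge\ \delta_t\,\min\Big\{1,\ \frac{t}{n\,\gamma(t)}\Big\}\qquad\text{for all }t\le n.\tag{3}$$
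No monotonicity is required. We say that a scheduler *attains* $\gamma$ if $\mathcal R^*(n)\le n\gamma(n)$ for every $n$ and every instance with $M$ pairs.

**Theorem 3 (all regret curves).**

*(i) If $\gamma$ is admissible, then Toll-DOL with $B(t)=\max_{j\le2t}j\delta_j/\gamma(j)$ attains an absolute constant times $\gamma$.*

*(ii) If some scheduler attains $\gamma:\mathbb N\to(0,1]$, then $n\mapsto\min\{1,\,9600\,L_n\gamma(n)\}$ is admissible.*

Thus the worst-case regret curve of any scheduler is matched by some spending schedule, within a factor $O(L_n)$ at all times simultaneously.

**Corollary.** *Fix $M$.*

*(a) The smallest $\mu$ for which an anytime scheduler has $\mathcal R^*(n)=\tilde O(n^\mu)$ uniformly over instances is $\mu=(3-\sqrt3)/2$.*

*(b) Suppose that one scheduler is evaluated at just two known times, $T$ and $\lceil T^\rho\rceil$, with $\rho>1$. The least factor by which it can exceed the minimax value of Theorem 1 at the worse of the two is $T^{\kappa+o(1)}$, where*
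$$\kappa=\max\Big\{0,\ \min\Big\{\frac{\rho-1}2,\ \frac{2-\rho}4\Big\}\Big\}.$$

For example, the horizons $T$ and $T^2$ are compatible, whereas serving both $T$ and $T^{4/3}$ costs a factor $T^{1/6+o(1)}$.

### 4.1 Proofs of Theorems 1–3

All upper bounds follow from one inequality, proved in Section 4.2. For a fixed $n$ and $y\ge0$, let
$$F(y)=\sum_{t\le n,\ t\text{ tolled}}\check c_t(\pi_t)\,\min\Big\{1,\frac{(\delta_t-y)_+}{c^*}\Big\}.$$
This measures the damage done by tolled spending before the estimates reached accuracy $y$.

**Lemma 1.** *Let $m=\lceil n/2\rceil$, suppose that $B(m)\ge m\delta_m$, and put $D=\min\{B(m),nc^*\}$. For every $y\ge0$, Toll-DOL satisfies*
$$\mathrm{Gap}(n)\lesssim\frac y{c^*}+\frac{n\delta_n+\mathbb E F(y)}{D}.$$

The lower bounds use an $M$-decision version of Table 1, with one type. Decision $0$ always gives reward $1/2$ at cost $1$. Decisions $1,\dots,M-1$ always cost $\varepsilon$ and have Gaussian rewards of variance one.

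- In $I_0$, all cheap decisions have mean reward $0$. Here $\theta^*=1/2$ and $c^*=1$.
- In $I_i$, for $i\ge1$, the mean reward of decision $i$ is raised to $\varepsilon$. Here $\theta^*=1$ and $c^*=\varepsilon$.

Write $\mathrm{Gap}_i$ for the gap on $I_i$. The next two lemmas hold for every scheduler and are proved in Section 4.3.

**Lemma 2.** *Let $\varepsilon=\delta_T/2$. If $\mathrm{Gap}_0(T)\le\varepsilon/8$, then $\mathrm{Gap}_i(T)\ge1/18$ for some $i\ge1$.*

**Lemma 3.** *Let $\varepsilon=\delta_t/(8L_t)$, and suppose that $\max\{\varepsilon,\mathrm{Gap}_0(t)\}\le g\le1/4$. Then some $i\ge1$ satisfies*
$$\mathrm{Gap}_i(n)\ge\frac1{240}\min\Big\{1,\frac t{ng}\Big\}\qquad\text{for all }n\ge t.$$

**Proof of Theorem 1.** Apply Lemma 1 with $n=T$ and $y=\sqrt2\,\delta_T$. Here $D=Tc^*$. Every tolled task has $t\ge T/2$, so (1) gives $F(y)=0$. This proves the upper bound.

By Lemma 2, some instance has $c^*\mathrm{Gap}(T)\ge\min\{\varepsilon/8,\varepsilon/18\}=\delta_T/36$. ∎

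**Proof of Theorem 2.** (i) The schedule is nondecreasing, and $B(t)\ge t\delta_t\ge1$. Put $\Lambda=n\delta_n^2$. If $\tau\le n$ and $\delta_\tau>x$, then
$$B(\tau)=\tau\delta_\tau^2\cdot\delta_\tau^{-1-2\alpha}\le\Lambda x^{-1-2\alpha}.$$
By (2), the tolled tasks $t\le n$ with $\delta_t>x$ therefore have total estimated cost at most $(K+1)\Lambda x^{-1-2\alpha}$. Since $(\delta_t-y)_+=\int_y^\infty\mathbf 1\{\delta_t>x\}\,dx$, we obtain
$$F(y)\le\frac{(K+1)\Lambda y^{-2\alpha}}{2\alpha c^*}.$$
Take $y=(\Lambda/D)^{1/(1+2\alpha)}$ in Lemma 1, and use $D\ge\frac n2\min\{\delta_n^{1-2\alpha},c^*\}$. With $z=\delta_n/(c^*)^{1+\alpha}$, this gives
$$\alpha\,\mathrm{Gap}(n)\lesssim\frac{n\delta_n}D+\frac1{c^*}\Big(\frac\Lambda D\Big)^{\frac1{1+2\alpha}}\lesssim\delta_n^{2\alpha}+\frac{\delta_n}{c^*}+z^{\frac2{1+2\alpha}}.$$
If $z\le1$, each of the last three terms is at most $z^{2\alpha}$, because $2\alpha\le1\le 2/(1+2\alpha)$. If $z>1$, then $\mathrm{Gap}(n)\le1\le z^{2\alpha}$.

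(ii) Suppose that such a scheduler exists. We absorb the logarithms by decreasing $\alpha$ slightly, keeping $\beta<2\alpha(1+\alpha)$. Thus $\mathrm{Gap}(n)\le An^{-\alpha}(c^*)^{-\beta}$ for some constant $A\ge1$.

Take $M=2$ and $t$ large. Lemma 3 applies with $g=At^{-\alpha}$, since $\varepsilon\le t^{-1/2}\le g$. At $n=\lceil t^{1+\alpha}\rceil$ it gives $\mathrm{Gap}_1(n)\ge1/(480A)$. However, $\varepsilon=t^{-1/2+o(1)}$, so the assumed guarantee gives
$$\mathrm{Gap}_1(n)\le t^{\beta/2-\alpha(1+\alpha)+o(1)}\to0.$$
This is a contradiction.

(iii) Theorem 1 gives $\mathrm{Gap}(T)\lesssim\min\{1,\delta_T/c^*\}\le(\delta_T/c^*)^{2\alpha}$. For necessity, repeat the argument of (ii) with $n=t=T$. It yields $1/240\le t^{\beta/2-\alpha+o(1)}$, which forces $\beta\ge2\alpha$. ∎

**Proof of Theorem 3.** (i) Setting $t=n$ in (3) gives $\gamma(n)\ge\delta_n$. Also $B(m)\ge n\delta_n/\gamma(n)\ge m\delta_m$. So Lemma 1 applies, and $n\delta_n/D\le\gamma(n)/c^*$. It remains to choose $y$.

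*Case $D=B(m)$.* Take $y=0$. By (1), $F(0)\le2n\delta_n/c^*$. Hence $F(0)/D\le2\gamma(n)/c^*$.

*Case $D=nc^*$.* Take $y=\sqrt2\,\gamma(n)$. If no task has $\delta_t>y$, then $F(y)=0$. Otherwise let $\tau$ be the last such task. Every $j\le2\tau$ satisfies
$$\delta_j\ge\delta_\tau/\sqrt2>\gamma(n)\ge\delta_n.$$
Thus $j<n$, and (3) for the pair $(j,n)$ forces $j\delta_j/\gamma(j)\le n\gamma(n)$. It follows that $1\le B(\tau)\le n\gamma(n)$. By (2), $F(y)/D\le(K+1)\gamma(n)/c^*$.

In both cases Lemma 1 gives $\mathrm{Gap}(n)\lesssim\gamma(n)/c^*$.

(ii) Theorem 1 implies $\gamma(t)\ge\delta_t/36$ for every $t$. We claim that, for $t\le n$,
$$9600\,L_n\gamma(n)\ge\delta_t\min\Big\{1,\frac t{n\gamma(t)}\Big\}.\tag{4}$$
If $\gamma(t)\le1/20$, apply Lemma 3 with $g=5\gamma(t)\ge\delta_t/8$, and use $\gamma(n)\ge\varepsilon\,\mathrm{Gap}_i(n)$. If $\gamma(t)>1/20$, then by (1) the right side of (4) is at most $20\delta_n\le720\gamma(n)$. This proves (4).

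The right side of (4) is at most $1$, and it does not increase when $\gamma(t)$ is replaced by $\min\{1,9600L_t\gamma(t)\}\ge\gamma(t)$. Admissibility follows. ∎

**Proof of the Corollary.** (a) Set $\beta=1$ in Theorem 2. The positive root of $2\alpha(1+\alpha)=1$ is $\alpha=(\sqrt3-1)/2$, and $\mu=1-\alpha$.

(b) Write $T'=\lceil T^\rho\rceil$ and take $1\le P\le T^{1/4}$, with $T$ large. Let $\gamma(n)=P\delta_n$ for $n\in\{T,T'\}$, and let $\gamma(n)=1$ elsewhere. By (1), condition (3) holds for every pair except possibly $(T,T')$. For that pair it is equivalent to
$$P\ge\min\Big\{\frac{\delta_T}{\delta_{T'}},\ \sqrt{\frac{T}{T'\delta_{T'}}}\Big\}=T^{\min\{(\rho-1)/2,\,(2-\rho)/4\}+o(1)}.$$
The two parts of Theorem 3 now give the claim. ∎

### 4.2 Toll Analysis

We prove Lemma 1. Write $r_t=r(\pi_t)$, $c_t=c(\pi_t)$ and $\ell_t=\theta^*c_t-r_t$, so that $0\le\ell_t\le c_t$. The policy $\pi_t$ is chosen before $S_t$ is seen. Therefore
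$$\mathrm{Gap}(n)=\frac{\mathbb E\sum_{t\le n}\ell_t}{\mathbb E\sum_{t\le n}c_t}.\tag{5}$$
We track the estimation error of the policy played and the failure of optimism at $\pi^*$:
$$\begin{aligned}
w_t&=6\delta_t+|\hat r_t(\pi_t)-r_t|+|\check c_t(\pi_t)-c_t|,\\
u_t&=\big(r^*-\hat r_t(\pi^*)-3\delta_t\big)_++\big(\check c_t(\pi^*)-c^*-3\delta_t\big)_+ .
\end{aligned}$$
Let $Z=\sum_{t\le n}(w_t+u_t/c^*)$. The following estimate is proved in Appendix A.

**Lemma 4.** *If $\delta_n<c^*$, then $\mathbb EZ\le64\,n\delta_n$.*

The next lemma describes both effects of the toll. It adds a loss proportional to spending, and it keeps spending from being too small.

**Lemma 5.** *On every sample path,*
$$\ell_t\le w_t+\frac{u_t}{c^*}+c_t\min\Big\{1,\frac{\lambda_t}{c^*}\Big\}.\tag{6}$$
*If $0<\lambda_t\le r^*/2$, then also*
$$c_t\ge\frac{c^*}2\Big(1-\frac{w_t+u_t}{\lambda_t}\Big).\tag{7}$$

*Proof.* Evaluating the maximum in $H_t$ at $\pi^*$ gives
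$$H_t(\theta)\ge c^*(\theta^*-\theta)-u_t\qquad\text{for }\theta\in[0,1].$$

Suppose first that $\lambda_t+u_t\le r^*$. Then $\theta'=\theta^*-(\lambda_t+u_t)/c^*$ lies in $[0,1]$ and satisfies $H_t(\theta')\ge\lambda_t$. Hence $\theta_t\ge\theta'$, and
$$\lambda_t\le H_t(\theta_t)\le r_t-\theta_tc_t+w_t\le r_t-\theta'c_t+w_t.$$
Rearranging gives
$$0\le\ell_t\le w_t-\lambda_t+(\lambda_t+u_t)\,c_t/c^*.\tag{8}$$

If instead $\lambda_t+u_t>r^*$, then $\ell_t\le\theta^*c_t\le(\lambda_t+u_t)c_t/c^*$. In either case $\ell_t\le w_t+u_t/c^*+\lambda_tc_t/c^*$. Together with $\ell_t\le c_t$, this proves (6).

Inequality (7) is trivial when $u_t>\lambda_t$. Otherwise $\lambda_t+u_t\le r^*$, so (8) applies and yields $\lambda_t-w_t\le2\lambda_tc_t/c^*$. This implies (7). ∎

**Proving Lemma 1.** If $r^*\le3K\delta_n$, then $\mathrm{Gap}(n)\le r^*/c^*\le3Kn\delta_n/D$, and we are done. So assume $r^*>3K\delta_n$. Then $\delta_n<c^*$, and Lemma 4 applies. Also, by (1),
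$$K\delta_n\le K\delta_t\le r^*/2\qquad\text{for }m\le t\le n.$$

*The denominator of (5).* Put $V=1-2Z/(Kn\delta_n)$. Lemma 4 and $K=256$ give $\mathbb EV\ge1/2$. Each sample path falls into one of two cases.

1. Some task $t\in[m,n]$ is not tolled. Since $B(m)\ge m\delta_m\ge n\delta_n/2$,
$$\sum_{j\le n}c_j\ge Q_t-Z\ge KB(m)-Z\ge KB(m)\,V.$$
2. All tasks in $[m,n]$ are tolled. There are at least $n/2$ of them, so summing (7) gives
$$\sum_{j\le n}c_j\ge\frac{c^*}2\Big(\frac n2-\frac Z{K\delta_n}\Big)=\frac{nc^*}4\,V.$$

Since costs are nonnegative, both cases give $\sum_{j\le n}c_j\ge DV/4$. Therefore
$$\mathbb E\sum_{t\le n}c_t\ge D/8.\tag{9}$$

*The numerator of (5).* For a tolled task,
$$\min\Big\{1,\frac{K\delta_t}{c^*}\Big\}\le\frac{Ky}{c^*}+K\min\Big\{1,\frac{(\delta_t-y)_+}{c^*}\Big\}.$$
Insert this in (6). In the product with the last minimum, use $c_t\le\check c_t(\pi_t)+w_t$. Summing over $t$ gives
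$$\sum_{t\le n}\ell_t\le(K+1)Z+\frac{Ky}{c^*}\sum_{t\le n}c_t+KF(y).$$
Take expectations and apply (5), (9) and Lemma 4. ∎

### 4.3 Lower-Bound Analysis

We use two standard facts; see [17, Chapters 9, 14 and 15]. First, the partial sums $Y_j$ of independent centered 1-sub-Gaussian variables satisfy
$$\mathbb P\Big(\max_{j\le k}Y_j\ge v\Big)\le e^{-v^2/(2k)}\qquad(v>0).\tag{10}$$
Second, the data-processing inequality implies that, for every event $G$,
$$\mathbb P(G)\log\frac1{\mathbb P'(G)}\le\mathrm{KL}(\mathbb P,\mathbb P')+\log2.\tag{11}$$

Let $X_t$ and $N_{i,t}$ count the uses of decisions $0$ and $i$ in the first $t$ tasks. Let $\mathbb P_i$ and $\mathbb E_i$ refer to instance $I_i$. With $x=\mathbb E_0X_t$, the definition of the gap gives
$$\mathrm{Gap}_0(t)=\frac12\cdot\frac{\varepsilon(t-x)}{x+\varepsilon(t-x)},\qquad \mathrm{Gap}_i(n)\ge\frac12\cdot\frac{\mathbb E_iX_n}{\mathbb E_iX_n+\varepsilon n}\quad(i\ge1).\tag{12}$$

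**Proof of Lemma 2.** Take $t=T$ and write $L=L_T$. The first denominator in (12) is at most $T$, so the hypothesis gives $T-x\le T/4$. By Markov's inequality, the event $G=\{X_T\ge T/2\}$ has $\mathbb P_0(G)\ge1/2$. Moreover, some $i\ge1$ has
$$\mathbb E_0N_{i,T}\le\frac{T}{4(M-1)}\le\frac{T}{2M}.$$
By the chain rule, the laws of the history up to time $T$ satisfy
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\tfrac12\varepsilon^2\,\mathbb E_0N_{i,T}\le L/16.$$
Now (11) gives $\mathbb P_i(G)\ge e^{-L/8}/4$.

We also have $\varepsilon\le e^{-L/8}$. For $L\le4$ this follows from $\varepsilon\le1/2$. For $L>4$ we have $T/M\ge e^L/2$, so $\varepsilon^2\le Le^{-L}/2\le e^{-L/4}$.

Therefore $\mathbb E_iX_T\ge\varepsilon T/8$, and (12) gives $\mathrm{Gap}_i(T)\ge1/18$. ∎

**Proof of Lemma 3.** Write $L=L_t$. From (12) and $g\le1/4$ we get $\varepsilon(t-x)\le4gx$. Since $\varepsilon\le g$,
$$x\ge\frac{\varepsilon t}{5g}\ge\frac{\varepsilon t}2.\tag{13}$$
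The scheduler might concentrate this spending on a rare event, so a total-variation bound would not transfer it to $I_i$. We bound the likelihood ratio pointwise instead.

Let $k=4t/M$. On every path, fewer than $M/4\le(M-1)/2$ cheap decisions are used more than $k$ times by time $t$. Averaging over the cheap decisions gives an $i$ with
$$\mathbb E_0\big[X_t\mathbf 1\{N_{i,t}\le k\}\big]\ge x/2.$$

Let $Y_j$ be the sum of the first $j$ reward samples of decision $i$, and define
$$G=\{\varepsilon Y_j\ge-1\text{ for all }j\le k\}.$$
We have $\varepsilon^2k\le1/(16L)$, so (10) gives $\mathbb P_0(G^c)\le e^{-8L}$. Since $\delta_t\ge e^{-L/2}$ and $64L\le e^{15L/2}$ for $L\ge1$, this probability is at most $\varepsilon/8$. By (13), $\mathbb E_0[X_t\mathbf 1_{G^c}]\le x/4$.

On $G\cap\{N_{i,t}\le k\}$, the likelihood ratio of the history up to time $t$ satisfies
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\exp\Big(\varepsilon Y_{N_{i,t}}-\tfrac12\varepsilon^2N_{i,t}\Big)\ge e^{-1-1/32}\ge\frac13.$$
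Hence, for every $n\ge t$,
$$\mathbb E_iX_n\ge\mathbb E_iX_t\ge\frac13\Big(\frac x2-\frac x4\Big)\ge\frac{\varepsilon t}{60g}.$$
Finally, (12) gives $\mathrm{Gap}_i(n)\ge\frac14\min\{1,\mathbb E_iX_n/(\varepsilon n)\}$, which proves the lemma. ∎

## 5 The Toy System Revisited

In place of a simulation, we analyze DOL-RM directly on Table 1. This shows that its dependence on $c_{\min}$ is not an artifact of its analysis.

For a decision used $N$ times, DOL-RM [1] forms the estimates
$$\hat r=\min\Big\{r_{\max},\bar R+\sqrt{(\log T)/N}\Big\},\qquad \check c=\max\Big\{c_{\min},\bar C-\sqrt{(\log T)/N}\Big\}.$$
It plays a maximizer of $\hat r-\theta_t\check c$. It then projects $\theta_t+\eta(\hat r-\theta_t\check c)$ onto $[\theta_{\min},\theta_{\max}]$, where $\eta=1/(c_{\min}\sqrt T)$.

**Proposition.** *Take $I_0$ of Table 1 without noise, with $\varepsilon=c_{\min}=T^{-1/2}$. Run DOL-RM with $\theta_{\min}=0$, any $\theta_{\max}\ge1$, and any $r_{\max}\ge1/2$. Then its gap is $1/2-O(\log T/\sqrt T)$. On the same instance, Toll-DOL with the schedule of Theorem 1 has gap $O(\sqrt{\log T/T})$.*

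*Proof.* The last claim is Theorem 1 with $c^*=1$. For DOL-RM, note that $\eta=1$, and let $T$ be large. The cheap decision always has estimated cost $\varepsilon$ and estimated reward at least $2\varepsilon$.

Consider the tasks after the expensive decision has been used at least $100\log T$ times. Its estimates then satisfy $\hat r\le0.6$ and $0.9\le\check c\le1$. Their ratio $q_t=\hat r/\check c$ is at most $2/3$ and is nonincreasing in $t$. Put $d_t=(q_t-\theta_t)_+\le1$.

- A cheap task gives $\theta_{t+1}\ge\min\{\theta_t,1\}$. Hence $d_{t+1}\le d_t$.
- An expensive task requires $\hat r-\theta_t\check c\ge(2-\theta_t)\varepsilon$. This forces $\theta_t<1$, and therefore $d_t\ge\varepsilon$. The update then gives $d_{t+1}\le(1-\check c)d_t\le d_t/10$.

So at most $1+\log_{10}(1/\varepsilon)$ further expensive tasks occur. The total reward is $O(\log T)$, while the total cost is at least $\sqrt T$. ∎

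## 6 Conclusion

When the horizon is known, the worst-case difficulty of ratio scheduling is governed by what the optimal policy spends, and the minimum cost plays no role. When the horizon is unknown, early accuracy requires spending that may take polynomially longer to dilute. A toll with a spending schedule attains this trade-off.

Two limits remain. Theorem 3 leaves one logarithmic factor open. Also, our lower bounds use reward noise that does not shrink with the cost, as the sub-Gaussian model of [1] allows. The exponents may differ if cheap decisions are known to have small variance.

## References

[1] Y. Xu, S. Wang, H. Guo, X. Liu, Z. Shao. Learning to schedule online tasks with bandit feedback. AAMAS 2024. arXiv:2402.16463.

[2] M. J. Neely. Fast learning for renewal optimization in online task scheduling. JMLR, 2021. arXiv:2007.09532.

[3] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170.

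[4] M. J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297.

[5] A. György, L. Kocsis, I. Szabó, Cs. Szepesvári. Continuous time associative bandit problems. IJCAI 2007.

[6] N. Cesa-Bianchi, T. Cesari, Y. Mansour, V. Perchet. ROI maximization in stochastic online decision-making. arXiv:1905.11797.

[7] S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. AISTATS 2020.

[8] A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

[9] E. Boursier, T. Garrec, V. Perchet, M. Scarsini. Making the most of your day: online learning for optimal allocation of time. NeurIPS 2021.

[10] X. Liu, B. Li, P. Shi, L. Ying. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. NeurIPS 2021.

[11] W. Dinkelbach. On nonlinear fractional programming. Management Science, 1967.

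[12] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[13] L. Besson, E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.

[14] A. Salomon, J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506.

[15] W. Choi, S. Bae, D. Lee. Nonpreemptive scheduling while learning context-dependent service rates. arXiv:2609.37660.

[16] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.

[17] T. Lattimore, Cs. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

## Appendix A: Proof of Lemma 4

Since $\delta_n<1$, we have $M\le n\delta_n^2$. Below, $Y_N$ denotes a sum of $N$ independent centered 1-sub-Gaussian variables. The peeling argument is the standard one used for MOSS [12, 17].

**Failures of optimism.** Split $N$ into blocks $[2^k,2^{k+1})$ and apply (10) to each block. For every $L>0$,
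$$\begin{aligned}
\mathbb E\sup_{N\ge1}\Big(\frac{Y_N}N-\sqrt{\frac{8L}N}\Big)_+
&\le\sum_{k\ge0}2^{-k}\int_0^\infty\exp\Big(-\frac{8L2^k+v^2}{2^{k+2}}\Big)dv\\
&=e^{-2L}\sum_{k\ge0}\sqrt{\pi2^{-k}}\ \le\ 7e^{-2L}.
\end{aligned}\tag{14}$$

If $\delta_t=1$, then $u_t=0$. Otherwise $t>M\ge2$, and $3\delta_t\ge\sqrt{8L_t/(t-1)}$. Write
$$r^*-\hat r_t(\pi^*)=\sum_s\big(p(s)-\hat p_t(s)\big)r_{s,\pi^*(s)}+\sum_s\hat p_t(s)\big(r_{s,\pi^*(s)}-\hat r_{s,\pi^*(s)}\big).$$
The first sum is an average of $t-1$ independent centered variables of range at most one. By (14), its expected excess over $3\delta_t$ is at most $7e^{-2L_t}$.

In the second sum, each difference is bounded by a supremum of the form in (14). That supremum depends only on the sample sequence of the pair, so it is independent of $\hat p_t$. The positive part of the second sum therefore has expectation at most $7e^{-2L_t}$.

Costs are treated in the same way, so $\mathbb Eu_t\le28(e+t/M)^{-2}$. Summing over $t$ and using $c^*>\delta_n$ gives
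$$\mathbb E\sum_{t\le n}\frac{u_t}{c^*}\le\frac{28M}{e\,\delta_n}\le11\,n\delta_n.\tag{15}$$

**Estimation errors.** We have
$$|\hat r_t(\pi_t)-r_t|\le\|\hat p_t-p\|_1+\sum_sp(s)\,|\hat r_{s,\pi_t(s)}-r_{s,\pi_t(s)}|.$$
The first term has expectation at most $2\delta_t$. This is trivial if $\delta_t=1$, and otherwise follows from $\mathbb E\|\hat p_t-p\|_1\le\sqrt{|\mathcal S|/(t-1)}$. By (1), these terms contribute at most $4n\delta_n$ in total.

The second term has the same expectation as the error $|\hat r_{S_t,a_t}-r_{S_t,a_t}|$ of the pair actually used. First uses of pairs contribute at most $M\le n\delta_n$. After $N\ge1$ previous uses, the error is at most
$$\sqrt{8L_n/N}+\delta_n+\big(|Y_N|/N-\delta_n\big)_+,$$
where $Y_N$ is the centered reward sum of that pair.

Summed over tasks, the first of these terms is at most $2\sqrt{8L_nMn}\le6n\delta_n$ by the Cauchy–Schwarz inequality. The second is at most $n\delta_n$. For the third, we sum over all pairs and all $N$. The sub-Gaussian tail bound shows that the expectation is at most
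$$M\sum_{N\ge1}\sqrt{2\pi/N}\;e^{-N\delta_n^2/2}\le\frac{2\pi M}{\delta_n}\le7n\delta_n.$$

The reward errors thus total at most $(4+1+6+1+7)\,n\delta_n=19n\delta_n$ in expectation, and so do the cost errors. Adding $\sum_{t\le n}6\delta_t\le12n\delta_n$ and (15) gives $\mathbb EZ\le61n\delta_n$. ∎
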